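# EFFICIENCY AND RECURRENCE IN SMOOTH INFINITE ECONOMIES

Claude

*Autonomous unpublished manuscript*

## I. Introduction

I.1. Hurwicz [11] carried the Kuhn-Tucker theory into linear topological spaces to learn whether prices still single out efficient programs when commodities, distinguished by date or place, are infinite in number. His prices are continuous linear functionals. But an economy with no last date or no outer edge often has equilibrium prices of infinite total value. Some of these equilibria are efficient and others are not. We give a criterion that separates the two cases, however the commodities are arranged in time or space.

We consider countably many commodities, consumers and firms, in interior equilibrium at common positive prices. We assume that the curvature of isoquants and indifference surfaces, measured in relative terms, is bounded above and below. Elasticities of substitution confined to a compact subset of $(0,\infty)$, in the sense of II.4, suffice. We also assume that a commodity produced under constant returns has only one source.

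Follow a unit of value upstream, from each product to an input drawn according to cost shares, until it reaches a primary resource. Then follow it downstream until it reaches a final use, then upstream again, and so on. The main result is this:

*The program cannot be improved by proportionally bounded changes if and only if this random walk is recurrent. Relative to such changes, it is properly maximal in Hurwicz's sense if and only if the walk is positive recurrent.*

In the first assertion, "proportionally bounded" may be dropped when the elasticities have an upper bound less than one and every product draws on a primary resource. It cannot be dropped for Cobb-Douglas utilities. When the walk is transient we determine, up to a positive factor, all the surpluses that bounded changes can yield. Without the single-source assumption there is still a necessary and sufficient condition, in which a capacity replaces the walk.

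I.2 discusses the economics and I.3 the earlier work. II contains the model and two lemmas. III describes the attainable surpluses and proves a theorem of the alternative. IV evaluates the capacity by means of the walk. V contains the main theorems and some special cases.

I.2. Equality of marginal rates rules out improvements among finitely many participants in a convex economy. It leaves open improvements in which each participant is compensated by others farther away, without end. With curved technologies each transfer wastes an amount of the second order, so the question is whether these losses can be financed forever.

Under our assumptions, the answer for bounded changes depends only on the table of equilibrium values: who supplies and who uses how much of what. No further knowledge of tastes or techniques is needed.

Location matters as much as the rate of interest. In the example of V.4.2, a stationary program with zero interest is efficient when the population lives on a line and inefficient when it lives on a plane.

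The proof that transience implies inefficiency does not use convexity of the technologies. It therefore gives a test of non-efficiency under increasing returns, a case that particularly concerned Hurwicz. The test applies to programs that satisfy all the marginal conditions.

I.3. The closest earlier results are the following.

1. A point maximizing a strictly positive continuous functional is properly maximal, and the converse holds in separable normed spaces (Hurwicz [11], Theorem V.2.4). Debreu [7] treats equilibria whose prices define a linear functional.

2. Malinvaud [13] showed that a competitive path is efficient if the value of capital tends to zero. Samuelson [17] exhibited inefficient equilibria with overlapping generations.

3. For one-sector growth, under bounds on capital and curvature, Cass [5] proved that efficiency is equivalent to $\sum_t 1/p_t=\infty$. His criterion was extended by Benveniste and Gale [3] and Benveniste [2], and to overlapping generations by Balasko and Shell [1] and Okuno and Zilcha [16]. Mitra [15] united the conditions of Malinvaud and Cass in the one-sector model. Chattopadhyay and Gottardi [6] treated event trees. Dognini [9] gives a recent general treatment of the Cass criterion.

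The criteria under 3 use an ordering of commodities by date. Here there is no such ordering, and no bound on sizes, relative prices, factor shares, lifetimes, or the number of commodities a participant uses.

Several mathematical ideas are borrowed. Brown's theorem on admissible estimators [4] is the nearest precedent known to us for an equivalence between vectorial optimality and recurrence. The dyadic truncation in Lemma II.1 is Maz'ya's method [14]. In the absence of constant returns, the equivalence of (c) and (d) in Theorem III.2 is essentially T. Lyons's flow criterion [12]. Capacities of non-reversible chains are studied in [10], and chains on two oppositely directed copies of a space in [8]. What we believe to be new is the comparison of the attainable set of an economy with a capacity, and the identification of that capacity with the walk described above.

## II. Notation, Hypotheses, and Two Lemmas

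II.1. *The table of values.* Let $K$ be a countable set of commodities and $J$ a countable set of *units* (consumers and firms). A reference program assigns to unit $j$ a net output $y_{jk}$ of commodity $k$, whose price is $p_k>0$. Put
$$v_{jk}=p_ky_{jk},\qquad c_{jk}=|v_{jk}|,\qquad c_j=\sum_k c_{jk}.$$
We call $k$ an *output* of $j$ if $v_{jk}>0$ and an *input* if $v_{jk}<0$. Consumption counts as input.

Every row and every column of $(c_{jk})$ is assumed to have a finite positive sum. The graph joining $j$ to $k$ when $c_{jk}>0$ is assumed connected. For a given $j$, sums over $k$ extend over the $k$ with $c_{jk}>0$.

Define
$$V_k=\max\Big(\sum_j v_{jk}^+,\ \sum_j v_{jk}^-\Big),\qquad \omega_k=V_k-\sum_j v_{jk}^+,\qquad f_k=V_k-\sum_j v_{jk}^- .$$
Thus $V_k$ is the turnover of $k$, $\omega_k$ its net endowment, and $f_k$ its net final use outside the units, all in value.

II.2. *Deviations.* A *deviation* is an array $\theta=(\theta_{jk})$ of changes in the $v_{jk}$, with absolutely summable columns. We require $\theta_{jk}=0$ when $c_{jk}=0$. This is our interiority assumption: each unit already deals in every commodity that it can make or use.

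Let $\Theta_j$ be the set of rows $\theta_j$ that are feasible for firm $j$, or that leave consumer $j$ no worse off. A deviation is *admissible* if $\theta_j\in\Theta_j$ for all $j$. It is *bounded* if $|\theta_{jk}|\le Mc_{jk}$ for some $M$ and all $j,k$. Its *surplus* is
$$s_k(\theta)=\sum_j\theta_{jk}.$$

The program is *efficient* if no admissible deviation has a non-negative, non-zero surplus. It is *boundedly efficient* if no bounded admissible deviation has one.

[In an exchange economy whose utilities are continuous and strictly increasing in each good consumed, efficiency is Pareto optimality. A surplus can be given to a consumer, and a consumer who gains can release a surplus.]

II.3. *Curvature.* We partition $J$ into $J_0$ and $J_1$. The units in $J_1$ operate under constant returns and have zero profit, $\sum_k v_{jk}=0$. Joint products are allowed. Put
$$Q_j(\theta_j)=\sum_k\frac{\theta_{jk}^2}{c_{jk}}\quad(j\in J_0),\qquad Q_j(\theta_j)=\min_t\sum_k\frac{(\theta_{jk}-tv_{jk})^2}{c_{jk}}\quad(j\in J_1).$$
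For $j\in J_1$, therefore, $Q_j$ ignores a pure change of scale.

In the following hypotheses, $a,b,\eta$ are positive constants independent of $j$, and the implications are required only when $|\theta_{jk}|\le\eta c_{jk}$ for all $k$.

(S) *Smoothness.* If $\sum_k\theta_{jk}+bQ_j(\theta_j)\le0$, then $\theta_j\in\Theta_j$.

(C) *Convexity.* $\Theta_j$ is convex and contains $0$. If $\theta_j\in\Theta_j$, then $\sum_k\theta_{jk}+aQ_j(\theta_j)\le0$.

Hypothesis (S) says that marginal rates agree with prices and that losses are at most quadratic. It is compatible with increasing returns. Hypothesis (C) says that losses are at least quadratic. It is compatible with fixed proportions.

II.4. *Economies with bounded elasticities.* For a given unit, let $\alpha_k$ be the share of input $k$ in its cost, and let $r_k\ge0$ be the ratio of the new amount of that input to the old. The function with constant elasticity of substitution $\sigma$ is
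$$G_\sigma(r)=\Big(\sum_k\alpha_kr_k^{\rho}\Big)^{1/\rho},\qquad \rho=1-1/\sigma,$$
with the usual limiting conventions. We say that the economy has *elasticities in* $[\sigma',\sigma'']\subset(0,\infty)$ if every unit is of one of two kinds.

(i) A consumer, placed in $J_0$. The set of $r$ that leave him no worse off is convex, contains $\{G_{\sigma'}\ge1\}$, and is contained in $\{G_{\sigma''}\ge1\}$.

(ii) A firm with one output, placed in $J_1$. Its output ratio may be any number in $[0,\Phi_j(r)]$, where $\Phi_j$ is concave and $G_{\sigma'}\le\Phi_j\le G_{\sigma''}$.

This class includes nested functions of constant elasticity with all elasticities in the interval. It also includes additive utilities with relative risk aversion in $[1/\sigma'',1/\sigma']$.

*Such an economy satisfies* (S) *and* (C)*, whatever the shares.* To see this, take $\eta=1/2$, and let $\bar r$ and $\operatorname{Var}r$ be the mean and variance for the weights $\alpha_k$. With $g(x)=(x^\rho-1)/\rho$ we have $g(G_\sigma)=\sum\alpha_kg(r_k)$. On $[1/2,3/2]$ both $g'$ and $-g''$ lie between positive constants. Taylor's formula at $\bar r$ therefore places $\bar r-G_\sigma(r)$ between two positive multiples of $\operatorname{Var}r$, which depend only on $\sigma$.

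Let $R$ be the unit's cost. For a consumer put $\gamma=\bar r-1$; for a firm let $\gamma$ be $\bar r$ less the output ratio. Then $|\gamma|\le1$ and $\sum_k\theta_{jk}=-R\gamma$. Also $Q_j$ equals $R(\operatorname{Var}r+\gamma^2)$ for a consumer and $R(\operatorname{Var}r+\gamma^2/2)$ for a firm. For suitable constants $b,a'>0$, admissibility is implied by $\gamma\ge b\operatorname{Var}r$ and implies $\gamma\ge a'\operatorname{Var}r$. This gives (S), and (C) with $a=(1+1/a')^{-1}$.

II.5. *Capacity.* For a finitely supported function $\varphi$ on $K$, put
$$\bar\varphi_j=\frac1{c_j}\sum_kc_{jk}\varphi_k,\qquad D_j(\varphi)=\sum_kc_{jk}(\varphi_k-\bar\varphi_j)^2 .$$
Let $N_j(\varphi)=|\sum_kv_{jk}\varphi_k|$ for $j\in J_1$, and $N_j(\varphi)=0$ for $j\in J_0$. Write $E_j=N_j+D_j$, and let $N,D,E$ denote the sums over $j$. These sums are finite.

Let $A\subseteq F\subseteq K$, with $A$ finite. A *test function for* $(A,F)$ is a finitely supported $\varphi:K\to[0,1]$ equal to $1$ on $A$ and to $0$ outside $F$. Define
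$$\operatorname{cap}_F(A)=\inf\{E(\varphi):\varphi\text{ a test function for }(A,F)\}.$$
We write $\operatorname{cap}$ for $\operatorname{cap}_K$. The capacity is increasing in $A$ and depends only on the table $(v_{jk})$ and the partition of $J$.

Let $g$ be differentiable with $g(0)=0$, and put $m=\bar\varphi_j$. The mean minimizes the sum of squares, and $\sum_kv_{jk}=0$ for $j\in J_1$. Hence
$$E_j(g\circ\varphi)\le|g'(m)|N_j(\varphi)+\sum_kc_{jk}T_g(\varphi_k,m),\tag{1}$$
where
$$T_g(x,m)=(g(x)-g(m))^2+|g(x)-g(m)-g'(m)(x-m)| .$$
In particular, if $g'$ and $g''$ are bounded, there is a constant $C_g$ with
$$E(g\circ\varphi)\le C_gE(\varphi).\tag{2}$$

II.6. Fix a non-decreasing $C^2$ function $\psi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For $n\in\mathbb Z$ put $\psi_n(x)=\psi(2^{-n}x)$. For a finitely supported $q\ge0$ put
$$H_j(q)=\sum_kc_{jk}\frac{(q_k-\bar q_j)^2}{q_k+\bar q_j},$$
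with $H_j(q)=0$ if $\bar q_j=0$.

LEMMA II.1. *There is an absolute constant $C_0$ such that*
$$\sum_{n\in\mathbb Z}2^nE_j(\psi_n\circ q)\le C_0\,[N_j(q)+H_j(q)].$$

PROOF. If $m=\bar q_j$ is zero, both sides vanish. Let $m>0$. The number $2^n\psi_n'(m)=\psi'(2^{-n}m)$ is non-zero for at most one $n$. By (1) it therefore suffices to prove, for $x\ge0$, that
$$\sum_n2^nT_{\psi_n}(x,m)\le C\,\frac{(x-m)^2}{x+m}.\tag{3}$$

Suppose first that $m/2\le x\le2m$. The function $\psi_n$ is constant on $[m/2,2m]$ unless $m/2<2^n<4m$, which allows at most three values of $n$. For each of these, Taylor's formula bounds the term by a constant times $2^{-n}(x-m)^2$. Since $2^{-n}<6/(x+m)$, (3) follows.

In the remaining case $|x-m|\ge(x+m)/3$, so the fraction in (3) is at least $(x+m)/9$. The terms with $2^n\ge2(x+m)$ vanish. The others add up to at most
$$2\sum_{2^n<2(x+m)}2^n+|x-m|\max\psi'\le(8+\max\psi')(x+m).$$
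This completes the proof.

II.7. Let $B_j$ be the set of rows $\theta_j$ satisfying
$$|\theta_{jk}|\le\eta c_{jk}\ \text{ for all }k,\qquad \sum_k\theta_{jk}+bQ_j(\theta_j)\le0 .$$
It is convex. It is also compact in the product topology, because the series involved converge uniformly on the box. Put $L_j(q)=\max_{B_j}\sum_kq_k\theta_{jk}$. Under (S), this is a gain that unit $j$ can secure when each price $p_k$ is replaced by $q_kp_k$.

LEMMA II.2. *Let $\varepsilon=\min(\eta/3,\,1/(4b))$. For every finitely supported $q\ge0$,*
$$N_j(q)+H_j(q)\le\frac3\varepsilon L_j(q).$$

PROOF. We have $0\in B_j$, and $\pm\eta v_j\in B_j$ when $j\in J_1$. Hence $L_j(q)\ge\eta N_j(q)$. It remains to show that $L_j(q)\ge\varepsilon H_j(q)/2$ when $m=\bar q_j>0$. Put
$$\zeta_k=\frac{q_k-m}{q_k+m}\in[-1,1],\qquad Z=\sum_kc_{jk}\zeta_k^2,\qquad \beta=\frac{2b\varepsilon^2Z}{c_j}\le\frac\varepsilon2 .$$
Let $\bar\zeta$ be the mean of $\zeta$ for the weights $c_{jk}$, and define
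$$\theta_{jk}=c_{jk}\,[\varepsilon(\zeta_k-\bar\zeta)-\beta].$$
Then $|\theta_{jk}|\le\eta c_{jk}$ and $\sum_k\theta_{jk}=-\beta c_j$. Since $b\beta\le1/2$,
$$bQ_j(\theta_j)\le b\varepsilon^2Z+b\beta^2c_j\le\beta c_j .$$
So $\theta_j\in B_j$. Finally $mZ\le H_j(q)$, and therefore
$$\sum_kq_k\theta_{jk}=\varepsilon\sum_kc_{jk}(q_k-m)\zeta_k-\beta mc_j=\varepsilon H_j(q)-2b\varepsilon^2mZ\ge\frac\varepsilon2H_j(q).$$

## III. Theorems of the Minkowski-Farkas Type

III.1. The first theorem describes the attainable surpluses. In it, $F$ is the set of commodities whose balances must be respected; the others may be drawn upon freely. Efficiency concerns $F=K$. With $F\ne K$ the theorem has content for finite economies as well. We write $z(A)=\sum_{k\in A}z_k$ and $\kappa=\varepsilon/(3C_0)$.

THEOREM III.1. *Let $F\subseteq K$, and let $z_k\ge0$ be given for $k\in F$.*

A. *Assume* (S). *If*
$$z(A)\le\kappa\operatorname{cap}_F(A)\quad\text{for every finite }A\subseteq F,$$
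*then some admissible deviation with $|\theta_{jk}|\le\eta c_{jk}$ has $s(\theta)\ge z$ on $F$.*

B. *Assume* (C). *If an admissible deviation with $|\theta_{jk}|\le Mc_{jk}$, where $M\ge\eta$, has $s(\theta)\ge z$ on $F$, then*
$$z(A)\le M\Big(2+\frac1{a\eta}\Big)\operatorname{cap}_F(A)\quad\text{for every finite }A\subseteq F.$$

PROOF OF A. The set $B=\prod_jB_j$ is compact and convex, and by (S) its elements are admissible. Each $s_k$ is continuous on $B$, since the $k$-th column of $(c_{jk})$ is summable. Hence $s(B)|_F-\mathbb R^F_+$ is a closed convex subset of $\mathbb R^F$.

Suppose that it does not contain $z$. Continuous linear functionals on $\mathbb R^F$ are finitely supported. The separation theorem therefore gives a finitely supported $q\ge0$, vanishing outside $F$, with
$$\sum_kq_kz_k>\max_{\theta\in B}\sum_kq_ks_k(\theta)=\sum_jL_j(q).\tag{4}$$

Put $A_n=\{k:q_k\ge2^n\}$. Then $q_k\le\sum_{n:\,k\in A_n}2^n$, and $\psi_n\circ q$ is a test function for $(A_n,F)$. By the hypothesis and the two lemmas,
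$$\sum_kq_kz_k\le\sum_n2^nz(A_n)\le\kappa\sum_n2^nE(\psi_n\circ q)\le\kappa C_0\sum_j[N_j(q)+H_j(q)]\le\sum_jL_j(q).$$
This contradicts (4).

PROOF OF B. By convexity we may multiply $\theta$ and $z$ by $\eta/M$, so we assume $M=\eta$. Let $\varphi$ be a test function for $(A,F)$. Then
$$z(A)\le\sum_k\varphi_k^2s_k(\theta)=\sum_j\sum_k\varphi_k^2\theta_{jk},\tag{5}$$
the double series being absolutely convergent.

Fix $j$ and write $\theta_{jk}=tv_{jk}+\xi_k$, where $\sum_k\xi_k^2/c_{jk}=Q_j(\theta_j)=Q$. For $j\in J_0$ we have $t=0$. For $j\in J_1$ the minimizing value is $t=c_j^{-1}\sum_k\theta_{jk}\operatorname{sgn}v_{jk}$, so $|t|\le\eta$.

Put $m=\bar\varphi_j\in[0,1]$ and $d_k=\varphi_k-m$. By (C) and the Cauchy-Schwarz inequality,
$$\begin{aligned}\sum_k\varphi_k^2\theta_{jk}&=m^2\sum_k\theta_{jk}+2mt\sum_kd_kv_{jk}+2m\sum_kd_k\xi_k+\sum_kd_k^2\theta_{jk}\\&\le-am^2Q+2\eta N_j(\varphi)+2m\sqrt{QD_j(\varphi)}+\eta D_j(\varphi)\\&\le(2\eta+1/a)\,E_j(\varphi).\end{aligned}$$
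Insert this in (5) and take the infimum over $\varphi$.

III.2. We next reduce the question of efficiency to a linear system. A *first-order scheme* is an array
$$\theta_{jk}=t_jv_{jk}+\xi_{jk},$$
supported on the pairs with $c_{jk}>0$, such that $t_j=0$ for $j\in J_0$ and
$$\|t\|=\sup_j|t_j|<\infty,\qquad \|\xi\|^2=\sum_{j,k}\frac{\xi_{jk}^2}{c_{jk}}<\infty,\qquad \sum_k\xi_{jk}=0\ \text{ for all }j .$$
Its rows and columns are absolutely summable by the Cauchy-Schwarz inequality. A scheme moves each unit along its tangent plane, so it is not in general admissible.

For every finitely supported $\varphi$,
$$\sum_k\varphi_ks_k(\theta)=\sum_jt_j\sum_kv_{jk}\varphi_k+\sum_{j,k}\xi_{jk}(\varphi_k-\bar\varphi_j)\le\|t\|N(\varphi)+\|\xi\|D(\varphi)^{1/2}.\tag{6}$$
Let $e_k$ denote the $k$-th unit vector, and fix a commodity $o$.

THEOREM III.2. *Under* (S) *and* (C) *the following are equivalent.*

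(a) *The program is not boundedly efficient.*

(b) *Some bounded admissible deviation yields a positive surplus of every commodity.*

(c) $\operatorname{cap}(\{o\})>0$.

(d) *Some first-order scheme has surplus $e_o$.*

*Without either hypothesis,* (c) *and* (d) *are equivalent and do not depend on $o$. That they imply* (b) *requires only* (S).

PROOF. If (d) holds, (6) gives $1\le\|t\|E(\varphi)+\|\xi\|E(\varphi)^{1/2}$ for every test function for $(\{o\},K)$. This yields (c).

Assume (c). If $\varphi$ is any finitely supported real function with $\varphi_o=1$, then $\psi\circ\varphi$ is a test function. By (2), $E(\varphi)$ is bounded away from zero on such functions, and hence so is $N(\varphi)+D(\varphi)^{1/2}$. By homogeneity,
$$|\varphi_o|\le C\,[N(\varphi)+D(\varphi)^{1/2}]\tag{7}$$
for all finitely supported $\varphi$.

Let $\mathscr H$ be the Hilbert space of arrays $g_{jk}$ with $\sum c_{jk}g_{jk}^2<\infty$ and $\sum_kc_{jk}g_{jk}=0$ for all $j$. The bracket in (7) is the norm of
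$$\Big(\big(\textstyle\sum_kv_{jk}\varphi_k\big)_{j\in J_1},\ (\varphi_k-\bar\varphi_j)_{j,k}\Big)$$
in $l_1(J_1)\oplus\mathscr H$. The Hahn-Banach theorem gives a bounded $t$ and a $g\in\mathscr H$ such that
$$\varphi_o=\sum_{j\in J_1}t_j\sum_kv_{jk}\varphi_k+\sum_{j,k}c_{jk}g_{jk}(\varphi_k-\bar\varphi_j).$$
Put $\xi_{jk}=c_{jk}g_{jk}$. Comparison with the equality in (6) yields (d).

If a unit deals in both $k$ and $l$, we may add $e_k-e_l$ to its row of $\xi$ and still have a scheme. By connectedness, (d) for one commodity therefore implies (d) for all. The same is then true of (c).

Assume (c) and (S). Choose positive numbers $\pi_k$ with sum $1$, and put $z_k=\kappa\pi_k\operatorname{cap}(\{k\})>0$. Since the capacity is increasing, $z(A)\le\kappa\operatorname{cap}(A)$. Theorem III.1.A gives (b), which implies (a).

Finally, under (C), statement (a) and Theorem III.1.B give $\operatorname{cap}(\{k\})>0$ for some $k$, hence (c). This completes the proof.

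Thus, under (S), a first-order scheme with surplus $e_o$ can always be replaced by a true improvement. It is enough that its changes of scale are bounded and its second-order losses have a finite sum.

## IV. The Value Walk

IV.1. Each commodity $k$ gives rise to two states, $k^\uparrow$ and $k^\downarrow$, said to lie *over* $k$. Each unit $j$ gives rise to states $j^\uparrow$ and $j^\downarrow$, which are **identified when $j\in J_0$**. We draw the following weighted arcs.

| Case | Arcs | Weight |
|---|---|---|
| $k$ an output of $j$ | $k^\uparrow\to j^\uparrow$ and $j^\downarrow\to k^\downarrow$ | $c_{jk}$ each |
| $k$ an input of $j$ | $j^\uparrow\to k^\uparrow$ and $k^\downarrow\to j^\downarrow$ | $c_{jk}$ each |
| endowment of $k$ | $k^\uparrow\to k^\downarrow$ | $\omega_k$ |
| final use of $k$ | $k^\downarrow\to k^\uparrow$ | $f_k$ |

The downward arcs follow the goods, and the upward arcs follow the payments.

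Write $w(x,x')$ for the weights. At every state $x$ the entering and leaving weights have the same total $w(x)$. This total is $V_k$ over a commodity $k$ and $c_j$ at a unit in $J_0$. At either state of a unit in $J_1$ it is $c_j/2$, because revenue equals cost.

The *value walk* is the Markov chain with transition probabilities $w(x,x')/w(x)$. The measure $w$ is invariant, but the chain is not in general reversible. We call the walk *recurrent* if, started over any commodity, it returns to a state over that commodity with probability one. Otherwise we call it *transient*.

For finite $A\subseteq K$ define
$$\Gamma(A)=\sum_{x\text{ over }A}w(x)\,\mathbb P_x(\text{the walk never returns to a state over }A).$$
The walk is recurrent if and only if $\Gamma(\{k\})=0$ for all $k$.

In an exchange economy the walk is simple to describe. It passes from a good to one of its consumers, in proportion to consumption, and from the consumer to a good, in proportion to expenditure.

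IV.2. Let $A\subseteq F$ be finite. Let $h(x)$ be the probability, starting from $x$, of reaching a state over $A$ before a state over $K\setminus F$, the initial state included. Put
$$\Delta h(x)=\sum_{x'}w(x,x')\,[h(x)-h(x')].$$
Then $\Delta h$ vanishes at the units and over $F\setminus A$. It is non-negative over $A$ and non-positive over $K\setminus F$. Define
$$\Gamma_F(A)=\sum_{x\text{ over }A}\Delta h(x).$$
A return to $A$ uses only finitely many commodities, so $\Gamma_F(A)$ decreases to $\Gamma(A)$ as $F$ increases to $K$.

The sum $\sum_xw(x)h(x)$ is finite. Indeed, only finitely many commodity states contribute to it. The units contribute no more than these do, because $\Delta h=0$ at a unit and every arc from a unit leads to a commodity.

We may therefore rearrange sums and use the invariance of $w$. This gives $\sum_x\Delta h(x)=0$, and hence
$$\sum_x|\Delta h(x)|=2\Gamma_F(A).\tag{8}$$
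It also gives
$$\sum_{x,x'}w(x,x')[h(x)-h(x')]^2=2\sum_xh(x)\Delta h(x)=2\Gamma_F(A).\tag{9}$$

IV.3. We shall use the following hypothesis.

(U) *Single source.* If $k$ is an output of a unit $j\in J_1$, then $v_{jk}=V_k$.

Thus such a commodity has no other supplier and no net endowment. Any number of units in $J_0$ may supply the other commodities.

THEOREM IV.1. *Let $A\subseteq K$ be finite.*

A. *In all cases $\Gamma(A)\le2\operatorname{cap}(A)$.*

B. *Under* (U), *$\operatorname{cap}(A)\le4\Gamma(A)$.*

PROOF. It suffices to prove these inequalities for $\Gamma_F$ and $\operatorname{cap}_F$ with $F$ finite, and then let $F$ increase to $K$. Write $\Gamma=\Gamma_F(A)$.

A. We construct a first-order scheme from $h$. Put $t_j=h(j^\downarrow)-h(j^\uparrow)$ and
$$\xi_{jk}=\begin{cases}c_{jk}\,[h(k^\downarrow)-h(j^\downarrow)]&\text{if $k$ is an output of $j$,}\\ c_{jk}\,[h(k^\uparrow)-h(j^\uparrow)]&\text{if $k$ is an input of $j$.}\end{cases}$$
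Then $\|t\|\le1$, and $t_j=0$ on $J_0$. The $\xi_{jk}$ are the weighted increments of $h$ along the arcs leaving unit $j$. Hence $\sum_k\xi_{jk}=0$, and $\|\xi\|^2\le2\Gamma$ by (9).

The surplus of this scheme is
$$s_k=\sum_{j:\,v_{jk}>0}c_{jk}[h(k^\downarrow)-h(j^\uparrow)]+\sum_{j:\,v_{jk}<0}c_{jk}[h(k^\uparrow)-h(j^\downarrow)].$$
On the other hand,
$$\begin{aligned}\Delta h(k^\uparrow)&=V_kh(k^\uparrow)-\omega_kh(k^\downarrow)-\sum_{j:\,v_{jk}>0}c_{jk}h(j^\uparrow),\\ \Delta h(k^\downarrow)&=V_kh(k^\downarrow)-f_kh(k^\uparrow)-\sum_{j:\,v_{jk}<0}c_{jk}h(j^\downarrow).\end{aligned}$$
Adding these and using the definitions of $\omega_k$ and $f_k$, we find
$$s_k=\Delta h(k^\uparrow)+\Delta h(k^\downarrow).$$
Consequently $\sum_k\varphi_ks_k=\Gamma$ for every test function $\varphi$ for $(A,F)$. By (6),
$$\Gamma\le N(\varphi)+\sqrt{2\Gamma D(\varphi)}\le N(\varphi)+D(\varphi)+\Gamma/2 .$$
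Thus $\Gamma\le2E(\varphi)$.

B. Take the test function $\varphi_k=h(k^\uparrow)$. Each pair with $c_{jk}>0$ has an arc of weight $c_{jk}$ between $j^\uparrow$ and $k^\uparrow$. By (9),
$$D(\varphi)\le\sum_{j,k}c_{jk}[h(k^\uparrow)-h(j^\uparrow)]^2\le2\Gamma .$$
For $j\in J_1$, zero profit gives
$$\sum_kv_{jk}\varphi_k=\sum_kv_{jk}[h(k^\uparrow)-h(j^\uparrow)].$$
The inputs together contribute $\Delta h(j^\uparrow)=0$ to the right-hand side. By (U), each output $k$ contributes $\Delta h(k^\uparrow)$ and is an output of no other unit. Hence $N(\varphi)\le2\Gamma$ by (8), and
$$E(\varphi)\le4\Gamma_F(A).\tag{10}$$
This completes the proof.

IV.4. Hypothesis (U) cannot be omitted from part B. Let $K=\mathbb Z$, with all prices equal to $1$. For each $k$, let one firm convert $k$ into $k+1$ and another convert $k+1$ into $k$, one for one, both at unit level. These firms are of the kind II.4(ii).

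On commodities, the value walk is the simple symmetric walk, which is recurrent. Yet doubling the level of all firms that convert $k+1$ into $k$, for $k\ge0$, gives a surplus of commodity $0$. When (U) fails, one must use Theorem III.2 itself.

## V. The Efficiency Theorem

V.1. *Bounded deviations.*

THEOREM V.1.

A. *Assume* (S). *If the value walk is transient, some bounded admissible deviation yields a positive surplus of every commodity.*

B. *Assume* (C) *and* (U). *If the value walk is recurrent, the program is boundedly efficient.*

C. *Assume* (S), (C) *and* (U), *and let $z\ge0$. A bounded admissible deviation with surplus at least some positive multiple of $z$ exists if and only if there is a constant $C$ such that $z(A)\le C\,\Gamma(A)$ for all finite $A$.*

PROOF. If the walk is transient, then $\Gamma(\{o\})>0$ for some $o$. Theorem IV.1.A gives $\operatorname{cap}(\{o\})>0$, and part A follows from Theorem III.2.

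If the walk is recurrent and (U) holds, Theorem IV.1.B gives $\operatorname{cap}(\{k\})=0$ for all $k$. Part B then follows from Theorem III.1.B.

Part C is the combination of Theorems III.1 and IV.1.

COROLLARY V.1. *Assume* (S), (C), *and $J_1=\emptyset$. The program is boundedly efficient if and only if the electrical network with conductance $c_{jk}$ between $j$ and $k$ is recurrent.*

PROOF. Here
$$E(\varphi)=\frac12\sum_{k,l}\Big(\sum_j\frac{c_{jk}c_{jl}}{c_j}\Big)(\varphi_k-\varphi_l)^2 .$$
This is the Dirichlet form of the network walk observed on $K$. An irreducible reversible chain is recurrent exactly when a point has capacity zero ([19], §2). Apply Theorem III.2.

V.2. *Unrestricted deviations.*

V.2.1. Often boundedness is automatic. In an exchange economy where $c_{jk}\ge\delta V_k$ whenever $c_{jk}>0$, for a fixed $\delta>0$, every reallocation of the available goods is a bounded deviation. The next theorem needs no such condition on the table.

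THEOREM V.2. *Let the economy have elasticities in $[\sigma',\sigma'']$ with $\sigma''<1$, and let* (U) *hold. Suppose that every produced commodity has an unproduced commodity among its direct or indirect inputs. Then the program is efficient if and only if the value walk is recurrent.*

PROOF. Necessity follows from II.4 and Theorem V.1.A.

For sufficiency we may enlarge $\sigma''$ so that $n=1/(1-\sigma'')\ge2$. Write $G=G_{\sigma''}$. Its exponent is $\rho=-1/(n-1)$. Hölder's inequality gives, for $\varphi\ge0$,
$$\sum_k\alpha_k\varphi_k^nr_k\ge\Big(\sum_k\alpha_k\varphi_k\Big)^nG(r).\tag{11}$$

Let $\theta$ be admissible, with $s(\theta)\ge0$, and fix a commodity $l$. Choose an unproduced commodity $o$ that is either $l$ itself or a direct or indirect input of $l$. For finite $F\ni o$, take $h$ as in IV.2 with $A=\{o\}$, and put $\varphi_k=h(k^\uparrow)$. There is a finite upward path from $l^\uparrow$ to $o^\uparrow$. Hence there is a $\delta>0$ such that $\varphi_l\ge\delta$ for all sufficiently large $F$.

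We claim that, for every unit,
$$\sum_k\varphi_k^n\theta_{jk}\le n^2E_j(\varphi).\tag{12}$$
Let $m=\sum_k\alpha_k\varphi_k$, the sum being over the inputs of $j$.

For a consumer, $G(r)\ge1$ and $m=\bar\varphi_j$. By (11) and Taylor's formula, the left side of (12) is at most
$$c_j\Big(\sum_k\alpha_k\varphi_k^n-m^n\Big)\le\frac{n^2}2D_j(\varphi).$$

For a firm with output $i$ we have $i\ne o$ and $h(j^\uparrow)=m$. By (U), $\varphi_i=m$ if $i\in F$; otherwise $\varphi_i=0$. In either case (11) gives
$$\sum_k\varphi_k^n(v_{jk}+\theta_{jk})\le v_{ji}\Big[m^nG(r)-\sum_k\alpha_k\varphi_k^nr_k\Big]\le0 .$$
So the left side of (12) is at most $|\sum_kv_{jk}\varphi_k^n|$. By Taylor's formula at $\bar\varphi_j$, this is at most $nN_j(\varphi)+\frac{n^2}2D_j(\varphi)$. This proves (12).

Summing over $j$ and using (10),
$$\delta^ns_l(\theta)\le\sum_k\varphi_k^ns_k(\theta)\le4n^2\,\Gamma_F(\{o\}).$$
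By recurrence the last quantity tends to zero as $F$ increases. Hence $s_l(\theta)=0$, and the proof is complete.

V.2.2. The theorem fails for $\sigma''=1$. Let all prices be $1$. Let consumer $t=0,1,\dots$ have utility $x_t^{a_t}x_{t+1}$ and consume the bundle $(x_t,x_{t+1})=(a_t,1)$, where $a_0=1$ and $a_{t+1}=2^{a_t+1}$.

The network is a path with conductances $a_0,1,a_1,1,\dots$. Its resistance is infinite, so it is recurrent and the program is boundedly efficient. But the bundles $(a_t/2,\,2^{a_t})$ give everyone the same utility as before and leave a surplus of every good.

V.3. *Proper maximality.*

Let $\mathscr Y$ be the Banach space of vectors $s$ with finite norm $\sup_k|s_k|/V_k$, and let $P$ be its non-negative cone. Let $Y\subseteq\mathscr Y$ consist of the surpluses of bounded admissible deviations. Following Hurwicz ([11], V.2.3), we call the program *properly maximal* if the closed convex cone $\mathscr K$ generated by $Y$ and $-P$ meets $P$ only at the origin.

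THEOREM V.3. *Under* (S) *and* (C) *the following are equivalent.*

(a) *The program is properly maximal.*

(b) $\sum_kV_k<\infty$.

(c) *Every state of the value walk is positive recurrent.*

PROOF. Assume (b). Then $s\mapsto\sum_ks_k$ is continuous and strictly positive on $\mathscr Y$. By (C) and scaling, every row of a bounded admissible deviation has a non-positive sum. Since $\sum_{j,k}c_{jk}<\infty$, the functional is non-positive on $Y$, hence on $\mathscr K$. This gives (a).

Conversely, suppose that unit $j$ deals in two commodities $k$ and $l$. For $C>b(1/c_{jk}+1/c_{jl})$ and small $\tau>0$, hypothesis (S) puts $\tau e_k-(\tau+C\tau^2)e_l$ in $\Theta_j$. Hence $e_k-e_l\in\mathscr K$. By connectedness, $e_o-e_l\in\mathscr K$ for all $o$ and $l$. Averaging over a finite set $F$ with weights $V_l$, we obtain
$$e_o-\frac1{V(F)}\sum_{l\in F}V_le_l\in\mathscr K .$$
The subtracted vector has norm $1/V(F)$. If (b) fails, it follows that $e_o\in\mathscr K$, so (a) fails.

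Finally, (b) says that the invariant measure $w$ is finite, and this implies (c). If (c) holds, every communicating class is closed and has finite $w$-measure. By connectedness, all upward states then lie in one class, and all downward states lie in one class. Hence (b) holds.

Under (S), (C) and (U), the walk thus distinguishes three cases. If it is positive recurrent, the prices define a multiplier of the kind Hurwicz studied. If it is transient, the program is inefficient. If it is recurrent but not positive recurrent, the program is boundedly efficient although no strictly positive continuous functional on $\mathscr Y$ supports it.

V.4. *Special cases.* In each case the economy is assumed to have elasticities in a compact subset of $(0,\infty)$.

V.4.1. *Capital accumulation.* Firm $t=0,1,\dots$ makes good $t+1$ from capital, consisting of good $t$, and from its own fixed supply of labor. Output not used as capital is consumed. Let $X_t$ be the value of the firm's capital and $\lambda_t\in(0,1)$ the share of labor in its cost. An improving program uses no more capital at any date, by induction on $t$, so it is automatically bounded.

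Let $A=\{0\}$, and let $F$ consist of the goods $0,\dots,T$ and the labor used in making them. Write $u_t=h(t^\uparrow)$ and $d_t=h(t^\downarrow)$. Then $u_0=1$ and $d_{T+1}=0$. For $1\le t\le T$,
$$u_t=(1-\lambda_{t-1})u_{t-1}+\lambda_{t-1}d_t,\qquad V_td_t=X_td_{t+1}+(V_t-X_t)u_t .$$
Since $X_{t-1}=(1-\lambda_{t-1})V_t$, the quantity $X_t(u_t-d_{t+1})$ is the same for $t=0,\dots,T$. At $t=0$ it equals $\Gamma_F(A)$. Hence $u_t-u_{t+1}=\lambda_t\Gamma_F(A)/X_t$ for $t<T$, and $u_T=\Gamma_F(A)/X_T$. Adding these equations gives
$$\frac1{\Gamma_F(A)}=\frac1{X_T}+\sum_{t<T}\frac{\lambda_t}{X_t}.$$
The program is therefore efficient if and only if $\inf_tX_t=0$ or $\sum_t\lambda_t/X_t=\infty$.

This is Mitra's criterion [15], obtained here under our hypotheses. The conditions of Malinvaud and Cass appear as the two terms of one resistance.

The example also shows why the walk must remember its direction. With $X_t=1$ and $\sum_t\lambda_t<\infty$, the undirected network is recurrent but the program is inefficient.

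V.4.2. *Location.* Place one good and one consumer at each point of $\mathbb Z^d$. Let all prices be $1$, and let each consumer take one unit of his own good and one of each neighboring good. Then V.2.1 applies, and $E$ is comparable to the Dirichlet form of the simple random walk. By Pólya's theorem, *the allocation is efficient if and only if $d\le2$.* Reading one coordinate as time gives the assertion made in I.2.

For $d\ge3$, a surplus at least proportional to $(1+|k|)^{-\gamma}$ is attainable if and only if $\gamma\ge2$. Indeed, the Sobolev inequality on $\mathbb Z^d$ ([19], §4) gives
$$\sum_{k\in A}(1+|k|)^{-2}\le C|A|^{1-2/d}\le C'\operatorname{cap}(A),$$
while a ball of radius $R$ has capacity $O(R^{d-2})$. Both directions now follow from Theorem III.1.

The same economy can be built on the Cayley graph of any finitely generated group. By Varopoulos's theorem on recurrent groups ([19], §3), it is efficient exactly when the group is finite or contains $\mathbb Z$ or $\mathbb Z^2$ as a subgroup of finite index.

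V.4.3. *Long lives.* Let all prices be $1$, and let the generation born at date $t\in\mathbb Z$ consume $(1+n)^{-1-\gamma}$ at age $n\ge0$, where $\gamma>0$. On dates, the walk is symmetric, and a step of length $n$ has probability of order $n^{-1-\gamma}$. Such a walk is recurrent exactly when $\gamma\ge1$ ([18], §8).

The allocation is therefore boundedly efficient for $\gamma\ge1$ and inefficient for $\gamma<1$, although $\sum_t1/p_t=\infty$ in both cases. With unbounded lifetimes, then, even a one-good economy cannot be judged from its prices alone.
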